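\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\def\cD{{\cal D}}
\def\cL{{\cal L}}
\def\cC{{\cal C}}
\def\R{\mathbb{R}}
\def\la{\lambda}
\def\de{\delta}
\def\e{\epsilon}
\def\<{\langle}
\def\>{\rangle}

\title{Greedy convex optimization on Banach spaces:\\ a proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorems of DeVore and Temlyakov on greedy minimization of a smooth convex function by means of function values. It rests on one chain of three inequalities and uses no derivative or linear functional. Constrained and unconstrained problems, with exact or approximate steps, are treated by the same argument. The constants are explicit, and level sets need not be bounded.
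\end{abstract}

\section{Introduction}

Greedy algorithms minimize a convex function by adding one element of a dictionary at a time. DeVore and Temlyakov \cite{DT} proved convergence rates for such algorithms in an arbitrary Banach space. Their main theorems involve only values of the objective function, both in the algorithms and in the hypotheses. The known proofs nevertheless pass through its derivative. We show that the argument becomes shorter when the derivative is left out.

Let $X$ be a real Banach space and let $E:X\to\R$ be convex and continuous. Let $\cD$ be a {\it symmetric dictionary}, that is, a set of unit vectors with dense span and with $\cD=-\cD$. We write $A_1(\cD)$ for its closed convex hull, which contains $0$, and put
$$
\cL_M:=M A_1(\cD),\quad M>0,\qquad\qquad D_C:=\{x:\ E(x)\le E(0)+C\},\quad C\ge0 .
$$
The {\it modulus of smoothness} of $E$ on a set $S$ is
\begin{equation}\label{rho}
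\rho(S,u):=\frac12\sup_{x\in S,\ \|h\|=1}\big(E(x+uh)+E(x-uh)-2E(x)\big),
\end{equation}
and $E$ is {\it uniformly smooth} on $S$ when $\rho(S,u)=o(u)$ as $u\to0$.

The two algorithms below start from $G_0:=0$ and have a tolerance $\de\ge0$.

\medskip\noindent
{\bf Relaxed $E$-Greedy Algorithm (REGA($\de$)).} The candidates at step $m$ are the points $(1-\la)G_{m-1}+\la g$ with $0\le\la\le1$, $g\in\cD$. Any candidate at which $E$ is within $\de$ of its infimum over the candidates may serve as $G_m$.

\medskip\noindent
{\bf $E$-Greedy Algorithm with Free Relaxation (EGAFR($\de$)).} The rule is the same, but the candidates are the points $\alpha G_{m-1}+\beta g$ with $\alpha,\beta\in\R$, $g\in\cD$.

\medskip\noindent
For $\de=0$ the infima are assumed to be attained. The algorithms are then the REGA(co) and the EGAFR(co) of \cite{DT}.

\begin{theorem}\label{TA}
Let $(G_m)$ be generated by the REGA($\de$) and let $E^*:=\inf_{A_1(\cD)}E$.

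\noindent{\rm (i)} If $\de=0$ and $E$ is uniformly smooth on $A_1(\cD)$, then $E(G_m)\to E^*$.

\noindent{\rm (ii)} If $\rho(A_1(\cD),u)\le\gamma u^q$ with $1<q\le2$, then
\begin{equation}\label{rateA}
E(G_m)-E^*\le 8\gamma m^{1-q}+m\de,\qquad m\ge1 .
\end{equation}
In particular, $E(G_m)-E^*\le(1+8\gamma)m^{1-q}$ for $m\le\de^{-1/q}$.
\end{theorem}

This contains Theorems 1.1 and 1.3 of \cite{DT} (we follow the numbering of the arXiv version). In the second of these, the constant was allowed to depend on $E$. The algorithm and the case $q=2$ are due to Zhang \cite{Z}.

For the unconstrained problem we suppose that $E^*:=\inf_XE$ is finite. The rate is expressed through
$$
e(M):=\inf_{\cL_M}E-E^*,\qquad A(\e):=\inf\{M:\ E(y)\le E^*+\e\ \hbox{ for some } y\in\cL_M\},
$$
and $\e_m:=\inf\{\e>0:\ A(\e)^qm^{1-q}\le\e\}$.

\begin{theorem}\label{TB}
Let $(G_m)$ be generated by the EGAFR($\de$) and let $E^*:=\inf_XE$.

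\noindent{\rm (i)} If $\de=0$ and $E$ is uniformly smooth on $D_0$, then $E(G_m)\to E^*$.

\noindent{\rm (ii)} If $\rho(D_\de,u)\le\gamma u^q$ with $1<q\le2$, then
\begin{equation}\label{rateB}
E(G_m)-E^*\le(1+8\gamma)\e_m+m\de,\qquad m\ge1 .
\end{equation}
If moreover $e(M)\le\tilde\gamma M^{-r}$ for some $r>0$ and all $M\ge1$, then
\begin{equation}\label{rateC}
E(G_m)-E^*\le(\tilde\gamma+8\gamma)\,m^{\frac{1-q}{1+q/r}}+m\de,\qquad m\ge1 .
\end{equation}
\end{theorem}

The case $\de=0$ contains Theorem 1.2 of \cite{DT}, again with constants that no longer depend on $E$. The case $\de>0$ corresponds to their Theorem 3.7; see Remark \ref{R1}.

Let us compare the proof with earlier ones. In \cite{DT}, a step of the algorithm is compared with a step of a gradient algorithm from \cite{T1}. This leads to a nonlinear recursion, which is solved by a distinction of cases, a stopping index and a decay lemma. The sequel \cite{T2} also goes through the gradient algorithm and a nonlinear recursion. The shortest route to Theorem \ref{TA} that we know of is the analysis of the Frank--Wolfe method \cite{FW} with prescribed steps, for which the recursion is linear; see \cite{J,FG} for $q=2$ and \cite{N,X} for general $q$. That analysis takes a tangent functional at $G_{m-1}$, bounds the remainder of the linearization, optimizes the functional over the dictionary, and returns to $E$ by the tangent inequality. Free relaxation then calls for a further argument: a bound on $\|G_{m-1}\|$ in \cite{T1,DT,T2}, or a biorthogonality relation in \cite{DeT}. These four papers work with bounded level sets.

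Here Lemma \ref{L} replaces the linearization in all of its steps. We apply it at $(1-\la)G_{m-1}$ instead of $G_{m-1}$, and then free relaxation needs no further argument.

We have not seen Lemma \ref{L} used in this way, but it has clear antecedents. The reflected point $x-uh$ is what yields the remainder bound in \cite[Lemma 1.1]{T1}, and for linear $E$ our lemma is \cite[Lemma 2.2]{T1}. The rest of the proof is borrowed. The candidates $(1-\la)G_{m-1}+\la Mg$ and the comparison with an arbitrary element of $\cL_M$ were used by Barron, Cohen, Dahmen and DeVore \cite[Theorem 2.4]{BCDD} for the squared distance in a Hilbert space; see also \cite{T0} for Banach norms. The step $2/(k+1)$ and the weights $k(k+1)$ are standard in the Frank--Wolfe literature \cite{J,FG,N}.

Both theorems are proved in full in \S\ref{S2}. In \S\ref{S3}, which is not needed for them, we treat the other approximate algorithms of \cite{DT}.

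\section{Analysis of the two algorithms}\label{S2}

We first show that a short step towards the best element of $\cD$ is nearly as good as a step towards any element of $A_1(\cD)$.

\begin{lemma}\label{L}
If $x\in S$, $u>0$ and $f\in A_1(\cD)$, then
$$
\inf_{g\in\cD}E(x+ug)\le E(x+uf)+2\rho(S,u).
$$
\end{lemma}

\noindent{\bf Proof:} Reflecting through $x$, we have
$$
2E(x)-E(x+uf)\ \le\ E(x-uf)\ \le\ \sup_{g\in\cD}E(x-ug)\ \le\ 2E(x)+2\rho(S,u)-\inf_{g\in\cD}E(x+ug).
$$
The first inequality is midpoint convexity. The second holds because the sublevel sets of $h\mapsto E(x-uh)$ are closed and convex. The third is (\ref{rho}). \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorems \ref{TA} and \ref{TB}:} For the REGA($\de$), let $S:=A_1(\cD)$ and $M:=1$. For the EGAFR($\de$), let $S:=D_\de$ and let $M>0$ be arbitrary. In both cases $S$ is convex and contains $0$ and every $G_k$. In the second case this is because $0$ is always a candidate.

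Fix $y\in\cL_M$ and put $a_k:=E(G_k)-E(y)$, which may have either sign. For $0<\la\le1$, the points $(1-\la)G_{k-1}+\la Mg$, $g\in\cD$, are candidates at step $k$. Lemma \ref{L} with $x=(1-\la)G_{k-1}\in S$, $u=\la M$ and $f=y/M$ gives
$$
E(G_k)\le E\big((1-\la)G_{k-1}+\la y\big)+2\rho(S,\la M)+\de .
$$
Hence, by convexity,
\begin{equation}\label{rec}
a_k\le(1-\la)a_{k-1}+2\rho(S,\la M)+\de,\qquad k\ge1,\quad 0<\la\le1 .
\end{equation}

(i) With $\de=0$ and $\la$ fixed, iteration of (\ref{rec}) gives $\limsup a_k\le2\rho(S,\la M)/\la$. Letting $\la\to0$, we find $\limsup E(G_k)\le E(y)$. In Theorem \ref{TA}, $y$ is any point of $A_1(\cD)$. In Theorem \ref{TB}, it is any point of $\bigcup_M\cL_M$, which contains the span of $\cD$ and so is dense. Since $E$ is continuous and $E(G_k)\ge E^*$, both parts (i) follow.

(ii) Take $\la=2/(k+1)$ in (\ref{rec}) and multiply by $k(k+1)$:
$$
k(k+1)a_k-(k-1)k\,a_{k-1}\le k(k+1)\Big(\frac{8\gamma M^q}{(k+1)^q}+\de\Big).
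$$
The left side telescopes, and the right side is nondecreasing in $k$ because $q\le2$. Summing over $1\le k\le m$ and dividing by $m(m+1)$, we get $a_m\le m(8\gamma M^q(m+1)^{-q}+\de)$. As $y\in\cL_M$ was arbitrary,
\begin{equation}\label{main}
E(G_m)\le\inf_{\cL_M}E+8\gamma M^qm^{1-q}+m\de .
\end{equation}
The choice $M=1$ gives (\ref{rateA}), and $M=m^{(q-1)/(q+r)}$ gives (\ref{rateC}). Finally, suppose that $A(\e)^qm^{1-q}\le\e$. For $M>A(\e)$ we have $e(M)\le\e$. Letting $M\downarrow A(\e)$ in (\ref{main}) yields $E(G_m)-E^*\le(1+8\gamma)\e+m\de$, and the infimum over such $\e$ is (\ref{rateB}). \hfill$\Box$

\begin{remark}\label{R1}{\rm
Theorem 3.7 of \cite{DT} states the bound for the EGAFR($\de$), $0<\de\le1$, in the form $C(E,q,\gamma)\e_m$ for $m\le\de^{-1/q}$. This follows from (\ref{rateB}) whenever $E(0)>E^*$. Indeed, choose $\eta\in(0,1]$ such that $E(y)>E^*+\eta$ for $\|y\|\le\eta$. Then $A(\e)\ge\eta$ for $\e\le\eta$, and so
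\begin{equation}\label{absorb}
m\de\le m^{1-q}\le\eta^{-q}\e_m,\qquad m\le\de^{-1/q}.
\end{equation}
If $E(0)=E^*$, then $\e_m=0$ and that form of the bound can fail: take $X=\R$, $E(x)=x^2$, $G_1=\sqrt\de$. In this degenerate case the error is at most $\de$ for every $m$.}
\end{remark}

\begin{remark}{\rm
Since $a_0$ has weight zero, the summation may start at any iterate. Thus $m$ may be replaced on the right of (\ref{main}) by any integer $n\in[1,m]$. For $0<\de\le1$, the choice $n=\lfloor\de^{-1/q}\rfloor$ shows that the error of the REGA($\de$) is at most $2(1+8\gamma)\de^{1-1/q}$ for all $m\ge\de^{-1/q}$.}
\end{remark}

\section{Other approximate greedy algorithms}\label{S3}

Three more algorithms are analyzed in Section 3 of \cite{DT}. All start from $G_0:=0$. The first two have the derivative in their definition, so for them we assume that $E$ is Fr\'echet differentiable. We fix a weakness parameter $t\in(0,1]$ and write $F_m:=-E'(G_{m-1})$.

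\medskip\noindent
{\bf Weak Relaxed Greedy Algorithm (WRGA($\de$)).} Pick $\varphi_m\in\cD$ with
$$\<F_m,\varphi_m-G_{m-1}\>\ge t\sup_{g\in\cD}\<F_m,g-G_{m-1}\>,$$
and let $G_m$ minimize $E$ to within $\de$ on the segment $[G_{m-1},\varphi_m]$.

\medskip\noindent
{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR($\de$)).} Pick $\varphi_m\in\cD$ with $\<F_m,\varphi_m\>\ge t\sup_{g\in\cD}\<F_m,g\>$, and let $G_m$ minimize $E$ to within $\de$ on the span of $G_{m-1}$ and $\varphi_m$.

\begin{theorem}\label{TC}
For the WRGA($\de$), let $S:=A_1(\cD)$ and $M:=1$. For the WGAFR($\de$), let $S:=D_\de$ and let $M>0$ be arbitrary. If $\rho(S,u)\le\gamma u^q$ with $1<q\le2$, and $E^*:=\inf_SE$, then
$$
E(G_m)\le\inf_{\cL_M}E+4t^{-2}\big(E(0)-E^*+8\gamma M^q\big)m^{1-q}+3m\de,\qquad m\ge1 .
$$
\end{theorem}

This contains Theorem 3.1 of \cite{DT}. Letting $M\downarrow A(\e)$ as before and using (\ref{absorb}), we also obtain their Theorem 3.6. Here the degenerate case $E(0)=E^*$ is again excluded, and the constant depends on $t$, as it does in their proof.

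\medskip\noindent
{\bf Proof:} Fix $y\in\cL_M$ and $0<\la\le1$. Put $a_k:=E(G_k)-E(y)$, $G:=G_{k-1}\in S$ and $F:=F_k$. From (\ref{rho}) and $E(G-h)\ge E(G)+\<F,h\>$ we get the usual bound
\begin{equation}\label{taylor}
E(G+h)\le E(G)-\<F,h\>+2\gamma\|h\|^q,\qquad h\in X.
\end{equation}
We claim that for both algorithms
\begin{equation}\label{rect}
a_k\le(1-t\la)a_{k-1}+8\gamma(\la M)^q+3\de .
\end{equation}
For the WRGA($\de$) we have $\<F,\varphi_k-G\>\ge t\<F,y-G\>\ge ta_{k-1}$, and it suffices to take $h=\la(\varphi_k-G)$ in (\ref{taylor}).

For the WGAFR($\de$), the point $G$ minimizes $E$ to within $\de$ among its own multiples. Convexity and (\ref{taylor}) therefore give
\begin{align*}
(1+\la)(E(G)-\de)&\le(1+\la)E\Big(\frac G{1+\la}\Big)\le E(G-\la y)+\la E(y)\\
&\le E(G)+\la\<F,y\>+2\gamma(\la M)^q+\la E(y).
\end{align*}
Thus $\la\<F,y\>\ge\la a_{k-1}-2\gamma(\la M)^q-2\de$. Since $M\<F,\varphi_k\>\ge t\<F,y\>$, the choice $h=\la M\varphi_k$ in (\ref{taylor}) proves (\ref{rect}).

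We now sum as in \S\ref{S2}, with the index shifted by $l:=2/t-2\ge0$. Let $w_k:=(k+l)(k+l+1)$ and $\la_k:=2/(t(k+l+1))\le1$. Then $w_k(1-t\la_k)=w_{k-1}$, and both $w_k$ and $w_k\la_k^q$ increase with $k$. Hence
$$
w_ma_m\le w_0a_0+mw_m\big(8\gamma(\la_mM)^q+3\de\big).
$$
It remains to use $a_0\le E(0)-E^*$, $\ w_0/w_m\le4t^{-2}m^{-2}$ and $\la_m^q\le4t^{-2}m^{-q}$. \hfill$\Box$

\medskip
The last algorithm uses a prescribed sequence $\cC=(c_k)$ of positive numbers, and Lemma \ref{L} applies to it directly.

\medskip\noindent
{\bf $E$-Greedy Algorithm with coefficients $\cC$ (EGA($\cC,\de$)).} Let $G_m$ minimize $E$ to within $\de$ on the set $G_{m-1}+c_m\cD$.

\begin{theorem}\label{TD}
Suppose that $\rho(D_3,u)\le\gamma u^q$ with $1<q\le2$. Let $s:=2/(1+q)$ and $c_k:=ck^{-s}$, where $\gamma\sum_kc_k^q\le1$, and let $E^*:=\inf_{A_1(\cD)}E$. Then the EGA($\cC,\de$) satisfies
$$
E(G_m)-E^*\le Cm^{s-1}\log(m+1)+m\de\qquad\hbox{whenever } m\de\le1,
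$$
where $C$ depends only on $q$, $\gamma$, $c$ and $E(0)-E^*$.
\end{theorem}

For $0<r<1-s$ and $m\le\de^{-1/(1+r)}$ this gives the rate $m^{-r}$ of Theorem 3.8 in \cite{DT}. The constant is written there as $C(r,q,\gamma)$, but it must also depend on the initial error. To see this, take $X=\R$, $E(x)=(x-L)^2$, $m=1$ and $c$ small, and let $L\to\infty$.

\medskip\noindent
{\bf Proof:} If $G_{k-1}\in D_3$, then Lemma \ref{L} with $x=G_{k-1}$, $u=c_k$ and $f=0$ gives $E(G_k)\le E(G_{k-1})+2\gamma c_k^q+\de$. By induction, $G_k\in D_3$ for $k\le m$.

Fix $y\in A_1(\cD)$ and put $a_k:=E(G_k)-E(y)$ and $b_k:=1+c_1+\dots+c_k$. We apply the lemma again, now with $f=(y-G_{k-1})/b_k\in A_1(\cD)$. By convexity,
$$
b_ka_k\le b_{k-1}a_{k-1}+b_k(2\gamma c_k^q+\de),\qquad\hbox{whence}\qquad
a_m\le\frac1{b_m}\Big(a_0+2\gamma\sum_{k=1}^mb_kc_k^q\Big)+m\de .
$$
We have $ck^{1-s}\le b_k\le(1+\frac c{1-s})k^{1-s}$ and $1-s-sq=-1$. So the last sum is at most $C(q,c)\log(m+1)$. Since $a_0\le E(0)-E^*$ and $y$ was arbitrary, the theorem follows. \hfill$\Box$

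\end{document}
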